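# List Decoding and State Identification over Compound Arbitrarily Varying Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound arbitrarily varying channel (CAVC) has an unknown compound-state, fixed for the whole block, and an AVC-state that an adversary may change at every symbol. Chaudhuri et al. found its capacity for two compound-states and three decoding tasks. In each task, the deterministic capacity is either zero or the random coding capacity. We allow any finite number of compound-states, and any task in which the decoder outputs either a permitted set of compound-states or a fixed-size list of messages with permitted state labels. For finite alphabets, average error, and no input or state constraints, we give single-letter deterministic and random coding capacities for every such task. When positive, the deterministic capacity is a worst-case symmetric rate of multiple access channels that the adversary can simulate. It can lie strictly between zero and the random coding capacity, and we determine exactly which tasks allow this.

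## I. Introduction

Blackwell, Breiman and Thomasian gave two models of an imperfectly known channel. The unknown state of a compound channel [1] is constant during a transmission, while that of an arbitrarily varying channel (AVC) [2] is chosen symbol by symbol by an adversary.

Ahlswede [3] proved a dichotomy for the AVC under average error: the deterministic capacity is zero or equals the random coding capacity. Csiszár and Narayan [4] showed that it is zero exactly when the AVC is symmetrizable. Blinovsky, Narayan and Pinsker [5] and Hughes [6] extended both statements to lists of fixed size.

Chaudhuri, Sangwan, Bakshi, Dey and Prabhakaran [7] combined the two models in the CAVC. For two compound-states and unique decoding, they solved the problems of communication, communication *and* compound-state identification, and communication *or* compound-state identification. They found a new obstruction, trans-symmetrizability, and showed that the dichotomy holds in all three problems.

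We prove one coding theorem that contains these three. It covers any finite number of compound-states, any fixed list size, and partial identification of the compound-state. As in [7], alphabets are finite, the error is averaged over messages, and there are no constraints.

The general answer has a different form from the known ones. Suppose the decoder must either name the compound-state or list two messages. The adversary may then impersonate a second sender in a way that hides the compound-state. The decoder has to recover both messages, so the rate is limited by a multiple access channel (MAC). Our main step is to show that these MAC bounds are achievable. We construct a code against which an adversary can avoid identification only by acting, statistically, like additional senders using the same inner code ensemble. In a binary-input example, the resulting capacity is $3/4$, whereas list decoding alone gives $1/2$ and random coding gives $1$.

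Authentication over an AVC [8] is a special case of the 'or' problem of [7], and hence of ours. State constraints are already known to break the dichotomy [4], and list decoding under such constraints is studied in [9], [10]. Modak et al. [11] study error exponents for testing between two AVCs, and show that inputs with memory can expose an adversary that memoryless inputs cannot. Our code uses a related effect. For the identification of a byzantine user of a MAC, [12] gives a feasibility condition and inner and outer bounds; see also the survey [13].

Section II defines the tasks and Section III states the results. Section IV outlines the arguments, and Section V gives the complete proofs.

## II. System Model

*Notation:* We write $[a]=\{1,\dots,a\}$ and use bold letters for vectors. Logarithms are to base 2. $I(P,W)$ is the mutual information across the channel $W$ with input law $P$. For distributions, $\|\cdot\|$ is the $\ell_1$ norm. The distance between two channels is the largest $\ell_1$ distance between their output laws at a common input.

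A CAVC has finite alphabets $\mathcal X,\mathcal Y$ and compound-states $\sigma_1,\dots,\sigma_K$. Under $\sigma_k$, the adversary picks $\mathbf s\in\mathcal S_k^n$, where $\mathcal S_k$ is finite. The output then has law $W^n(\mathbf y|\mathbf x,\mathbf s)=\prod_tW(y_t|x_t,s_t)$. Let $\overline{\mathcal W}_k$ be the convex hull of $\{W(\cdot|\cdot,s):s\in\mathcal S_k\}$. For nonempty $D\subseteq[K]$, put $\overline{\mathcal W}_D=\bigcap_{k\in D}\overline{\mathcal W}_k$.

A *task* consists of a list size $L\ge1$, a set $\mathcal A$ of $L$-tuples of subsets of $[K]$, and a family $\mathcal B$ of subsets of $[K]$. Either $\mathcal A$ or $\mathcal B$ may be empty. Suppose message $m\in\mathcal M$ is sent under $\sigma_k$. The decoder gives one of two kinds of output.

1. A *declaration* $B\in\mathcal B$. It is correct for $(m,k)$ if $k\in B$.
2. A *list* $((m_1,A_1),\dots,(m_L,A_L))$ with $(A_1,\dots,A_L)\in\mathcal A$, where messages may repeat. It is correct for $(m,k)$ if $m=m_j$ and $k\in A_j$ for some $j$.

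We assume that each $k$ lies in a member of $\mathcal B$ or in an entry of a tuple of $\mathcal A$. Otherwise no output is ever correct under $\sigma_k$.

**Table I.** Some tasks. With $K=2$ and $L=1$, the first three are those of [7].

| Task | $L$ | $\mathcal A$ | $\mathcal B$ | Deterministic capacity, when positive |
|---|---|---|---|---|
| Communication | any | $\{([K],\dots,[K])\}$ | $\emptyset$ | $C^{\mathsf r}$ |
| Communication and identification | $1$ | $\{(\{k\}):k\in[K]\}$ | $\emptyset$ | $C^{\mathsf r}$ |
| Communication or identification | $1$ | $\{([K])\}$ | singletons | $C^{\mathsf r}$ |
| List decoding or identification | $\ge2$ | $\{([K],\dots,[K])\}$ | singletons | $C^*$ in (1), possibly below $C^{\mathsf r}$ |

A deterministic code is an encoder $f:\mathcal M\to\mathcal X^n$ with a decoder $\phi$. Its error probability is
$$\max_{k\in[K]}\ \max_{\mathbf s\in\mathcal S_k^n}\ \frac1{|\mathcal M|}\sum_m W^n\big(\{\mathbf y:\phi(\mathbf y)\text{ is not correct for }(m,k)\}\,\big|\,f(m),\mathbf s\big).$$
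A random code is a distribution on pairs $(f,\phi)$. For its error probability, the expectation over the code is taken inside the maxima.

A rate $R>0$ is achievable if there are codes with $|\mathcal M|\ge2^{nR}$ whose error tends to zero as $n\to\infty$. The capacities $C^{\mathsf d}$ and $C^{\mathsf r}$ are the suprema of the rates achievable by deterministic and random codes, and are zero if there is no such rate. As in [7], they may be infinite, since a declaration need not determine the message.

## III. Main Results

### A. Capacity of a General Task

A *pattern* of length $\ell\ge1$ is a tuple $\mathbf D=(D_1,\dots,D_\ell)$ of nonempty subsets of $[K]$. It describes $\ell$ competing messages, of which the $i$-th is plausible under each compound-state in $D_i$.

An *$i$-section* of a channel with $\ell$ inputs is a single-input channel obtained by fixing all inputs except the $i$-th. Define the polytope
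$$\mathcal V(\mathbf D)=\{V:\mathcal X^\ell\to\mathcal Y\ :\ \text{for each }i,\text{ every }i\text{-section of }V\text{ lies in }\overline{\mathcal W}_{D_i}\}.$$
Its nonemptiness combines the multi-input symmetrizability of [5], [6] with the trans-symmetrizability of [7]. Nonemptiness is preserved when we shrink an entry of $\mathbf D$, or delete an entry by fixing the corresponding input.

We use the following terms.

- A set $D\subseteq[K]$ is *declarable* if $D\subseteq B$ for some $B\in\mathcal B$.
- A pattern is *critical* if $\mathcal V(\mathbf D)\ne\emptyset$ and $\bigcup_iD_i$ is not declarable.
- A pattern is *listable* if there are $(A_1,\dots,A_L)\in\mathcal A$ and $g:[L]\to[\ell]$ with $D_i\subseteq\bigcup_{j:g(j)=i}A_j$ for all $i$. This forces $\ell\le L$.

**Task-symmetrizability:** The CAVC is *task-symmetrizable* if some critical pattern is not listable.

It suffices to check patterns of length at most
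$$N=\max\{K,L+1\}.$$
Indeed, a longer critical pattern has a subpattern of length $N$ with the same union, and this subpattern is critical and not listable. Thus the condition amounts to finitely many linear feasibility problems.

For a critical pattern $\mathbf D$ and a nonempty $T\subseteq[\ell]$, let
$$F_{\mathbf D,T}(P)=\frac1{|T|}\min_{V\in\mathcal V(\mathbf D)}I(X_T;Y|X_{T^c}),$$
where $X_1,\dots,X_\ell$ are i.i.d. with law $P$ and $Y$ is the output of $V$. If the CAVC is not task-symmetrizable, there are finitely many pairs $(\mathbf D,T)$, and we set
$$C^*=\max_{P_QP_{X|Q}}\ \min_{\mathbf D\text{ critical},\,T}\ \sum_qP_Q(q)\,F_{\mathbf D,T}(P_{X|Q=q}).\tag{1}$$
Each $F_{\mathbf D,T}$ is continuous. By Carathéodory's theorem, the maximum is attained with $|\mathcal Q|$ at most one more than the number of pairs. Throughout, a minimum over the empty set is $\infty$.

**Theorem 1.** *Fix a CAVC and a task.*

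*(i) If some critical pattern of length one is not listable, then $C^{\mathsf r}=0$. Otherwise,*
$$C^{\mathsf r}=\max_P\ \min_{D\ne\emptyset\text{ not declarable}}\ \min_{W\in\overline{\mathcal W}_D}I(P,W).\tag{2}$$

*(ii) $C^{\mathsf d}>0$ if and only if the CAVC is not task-symmetrizable. In that case, $C^{\mathsf d}=C^*$.*

### B. List Decoding or Compound-state Identification

Let $\mathcal A=\{([K],\dots,[K])\}$ and let $\mathcal B$ consist of the singletons. A pattern is then listable exactly when $\ell\le L$, and the critical patterns do not depend on $L$. Let $\ell^*$ be the supremum of their lengths, with $\ell^*=0$ if there are none.

**Corollary 1.** *For this task, $C^{\mathsf d}=0$ when $L<\ell^*$. If $\ell^*<\infty$, every $L\ge\ell^*$ gives the same capacity $C^*>0$, and lists of size $2^{o(n)}$ achieve no higher rate.*

**Example 1.** Let $K=2$ and $\mathcal X=\{0,1\}$, with AVC-states $0,1,*$ under each compound-state. For $s\in\{0,1\}$, the output is the integer
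$$y=\begin{cases}x-s&\text{under }\sigma_1,\\ s-x&\text{under }\sigma_2.\end{cases}$$
For $s=*$, the output is a separate symbol $\mathsf a_x$ that reveals $x$.

This CAVC is trans-symmetrizable, so all three deterministic capacities of [7] are zero. For every $L\ge2$, list decoding alone has capacity $1/2$, while list decoding or identification has
$$C^{\mathsf d}=\tfrac34,\qquad C^{\mathsf r}=1.$$
The value $3/4$ is half the sum capacity of the binary adder MAC. The computations are in the Appendix.

### C. When the Dichotomy Holds

Example 1 shows that the conclusion $C^{\mathsf d}\in\{0,C^{\mathsf r}\}$ does not extend to all tasks. The next result gives its exact scope.

**Theorem 2.** *Fix $K$ and a task. The following are equivalent.*

*(a) Every CAVC with $K$ compound-states has $C^{\mathsf d}\in\{0,C^{\mathsf r}\}$.*

*(b) Every listable pattern with a declarable entry has a declarable union.*

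*If (b) fails, then for every $\delta>0$ some CAVC has $0<C^{\mathsf d}\le\delta$ and $C^{\mathsf r}\ge1$.*

**Remark 1.** Condition (b) holds if $L=1$ or $\mathcal B=\emptyset$. To recover Theorems 1–3 of [7], take $K=2$ and $L=1$.

- $\mathcal V(\{1\},\{2\})\neq\emptyset$ is trans-symmetrizability, and obstructs all three tasks.
- $\mathcal V(\{k\},\{k\})\ne\emptyset$ is symmetrizability under $\sigma_k$, as one sees by averaging $V$ over the two orders of its inputs. It obstructs the first two tasks.
- $\mathcal V(\{1,2\})=\overline{\mathcal W}_1\cap\overline{\mathcal W}_2$, whose nonemptiness obstructs the 'and' task.

Every critical pattern that is not listable reduces to one of the listed obstructions for that task by deleting and shrinking entries. The minimum in (2) runs over $\overline{\mathcal W}_1\cup\overline{\mathcal W}_2$ for the first two tasks, and over $\overline{\mathcal W}_1\cap\overline{\mathcal W}_2$ for the third.

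## IV. Proof Sketches

### A. Converse for Theorem 1

Feed $\ell$ independently chosen codewords into a channel of $\mathcal V(\mathbf D)$. The output can be explained with any one of them as the true codeword and the rest as the adversary's randomness. If $\mathbf D$ is critical, no declaration fits all these explanations. The decoder must list all $\ell$ messages, and the MAC converse applies.

### B. Achievability for Theorem 1

We use a concatenated code [14]. As in [3], a small part of the message serves as a key. Here the key selects an inner codebook for each block, and every possible inner codebook is used with positive frequency. This includes the constant codebooks, which act as hidden pilots. Hidden training symbols also appear in the random codes of [7].

Following the principle of the decoders in [4], [6], we test each key against all small sets of competing keys. Our test examines the empirical channel from the keys' *codebooks* to the output block. For the true key, the response to a codebook is the average of the responses to the pilots given by its codewords.

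If several keys pass, this identity holds in each argument. The whole empirical channel is then determined by the blocks in which all these keys use pilots, and those blocks define a MAC. In particular, this MAC cannot depend on the codebooks in use. Joint decoding therefore succeeds in most blocks, and the outer code corrects the rest.

## V. Complete Proofs

We use Fano's and Pinsker's inequalities and the elementary bounds on type classes [15].

### A. Converse Proofs

**Lemma 1.** *Take a deterministic code with error $e$, a critical pattern $\mathbf D$ of length $\ell$, and $V_1,\dots,V_n\in\mathcal V(\mathbf D)$. Let $M_1,\dots,M_\ell$ be independent uniform messages, and let $X_{i,t}$ be the $t$-th symbol of $f(M_i)$. Given the messages, let $\mathbf Y$ have law $\prod_tV_t(y_t|X_{1,t},\dots,X_{\ell,t})$.*

*(a) If $\mathbf D$ is not listable, then $\ell Ke+\ell^2/|\mathcal M|\ge1$.*

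*(b) For every nonempty $T\subseteq[\ell]$,*
$$(1-\ell Ke)\log|\mathcal M|\le1+\log L+\frac1{|T|}\sum_{t=1}^nI(X_{T,t};Y_t|X_{T^c,t}).\tag{3}$$

*Proof.* Fix $i$ and $k\in D_i$, and condition on the messages other than $M_i$. The channel from $f(M_i)$ to $\mathbf Y$ is then a product of members of $\overline{\mathcal W}_k$, and hence a mixture of the channels $W^n(\cdot|\cdot,\mathbf s)$ with $\mathbf s\in\mathcal S_k^n$. So $\phi(\mathbf Y)$ is incorrect for $(M_i,k)$ with probability at most $e$.

With probability at least $1-\ell Ke$, the output is therefore correct for all these pairs at once. On this event it is a list, because $\bigcup_iD_i$ is not declarable.

(a) Suppose this event occurs and the $M_i$ are distinct. Put $g(j)=i$ when $m_j=M_i$, and define $g$ arbitrarily elsewhere. This shows that $\mathbf D$ is listable. Since the $M_i$ fail to be distinct with probability at most $\ell^2/|\mathcal M|$, (a) follows.

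(b) On the same event, $\mathbf Y$ confines $M_T$ to $L^{|T|}$ values. Hence
$$H(M_T|\mathbf Y,M_{T^c})\le1+|T|\log L+\ell Ke|T|\log|\mathcal M|.$$
Since the channel is memoryless, $I(M_T;\mathbf Y|M_{T^c})\le\sum_tI(X_{T,t};Y_t|X_{T^c,t})$. Adding these bounds gives (3). ∎

*Deterministic coding.* By (a), a task-symmetrizable CAVC has $C^{\mathsf d}=0$. Otherwise, let $P_t$ be the law of the $t$-th symbol of a uniformly chosen codeword. For each pair $(\mathbf D,T)$, choose $V_t$ to attain $F_{\mathbf D,T}(P_t)$. For an achievable $R$, (3) gives
$$R\le\frac1n\sum_tF_{\mathbf D,T}(P_t)+o(1)$$
for each of the finitely many pairs. Taking $Q$ uniform on $[n]$ yields $R\le C^*$. This step needs only $\log L=o(n)$, so it also proves the last assertion of Corollary 1.

*Random coding.* Let $\ell=1$ and $V_t=W\in\overline{\mathcal W}_D$ for all $t$. The state distribution in the proof of Lemma 1 now does not depend on the code. The lemma therefore holds for random codes, with all information quantities conditioned on the code.

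Part (a) gives the first assertion of Theorem 1(i). By concavity, the sum in (3) is at most $nI(\bar P,W)$, where $\bar P$ is the input law averaged over time and over the code. Since $\bar P$ does not depend on $(D,W)$, the right side of (2) bounds $C^{\mathsf r}$ from above.

### B. Lemmas for Achievability

In this subsection and the next, the CAVC is not task-symmetrizable.

**Lemma 2.** $C^*>0$.

*Proof.* Let $P$ be uniform, and suppose $F_{\mathbf D,T}(P)=0$. Then some $V\in\mathcal V(\mathbf D)$ does not depend on its $i$-th input, for an $i\in T$. Give $V$ another $L$ inputs, which it ignores. Every section in a new input equals an $i$-section of $V$. Appending $L$ copies of $D_i$ to $\mathbf D$ thus gives a critical pattern longer than $L$, a contradiction. So each of the finitely many numbers $F_{\mathbf D,T}(P)$ is positive. ∎

Fix $0<R<C^*$. By continuity, there are $\rho>0$ and a strictly positive rational distribution $P_QP_{X|Q}$ such that
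$$I(X_T;Y|X_{T^c},Q)\ge|T|R+2\rho\tag{4}$$
for every critical $\mathbf D$, every nonempty $T$, and every joint law of the form
$$P_Q(q)\prod_{i=1}^\ell P_{X|Q}(x_i|q)\;V_q(y|x_1,\dots,x_\ell),\qquad V_q\in\mathcal V(\mathbf D).\tag{5}$$

Choose an inner block length $b$ for which a sequence $\mathbf q\in\mathcal Q^b$ of type $P_Q$ exists. Let $r=\lfloor bR\rfloor\ge1$, and let $\mathbb F$ be the field with $2^r$ elements. An *inner codebook* is any map $u:\mathbb F\to\mathcal X^b$. Let $\mathcal U$ be the set of all such maps, with the random coding distribution
$$\lambda(u)=\prod_{j\in\mathbb F}\prod_{t=1}^bP_{X|Q}(u(j)_t|q_t).$$
Every $\lambda(u)$ is positive and rational. The constant codebook with value $\mathbf x$ is called a *pilot*, and is written $\langle\mathbf x\rangle$.

Let $\mathcal W_k^{(b)}$ be the convex hull of $\{W^b(\cdot|\cdot,\mathbf s):\mathbf s\in\mathcal S_k^b\}$. Let $\mathcal V_b(\mathbf D)$ consist of the channels $(\mathcal X^b)^\ell\to\mathcal Y^b$ whose $i$-sections lie in $\mathcal W_k^{(b)}$ for all $i$ and all $k\in D_i$. Such channels may have memory, but they have a sequential form. Write $a_t\in\mathcal X^\ell$ for the $\ell$ input symbols at time $t$.

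**Lemma 3.** *For any pattern $\mathbf D$, every $V\in\mathcal V_b(\mathbf D)$ can be written as $\prod_{t=1}^bV_t(y_t|a_t)$, where $V_t\in\mathcal V(\mathbf D)$ is determined by $(a^{t-1},y^{t-1})$. In particular, $\mathcal V_b(\mathbf D)\ne\emptyset$ implies $\mathcal V(\mathbf D)\ne\emptyset$.*

*Proof.* Each $i$-section is a mixture of product channels. So the law of $y^t$ is unchanged when the $i$-th input word is altered after time $t$. Altering the words one at a time shows that this law is a function $p_t(y^t|a^t)$ of the inputs up to time $t$ only. On histories with $p_{t-1}>0$, put $V_t=p_t/p_{t-1}$, where $p_0=1$.

Fix such a history, an index $i$, a state $k\in D_i$, and the time-$t$ symbols of the other inputs. Complete the other input words arbitrarily. The resulting $i$-section of $V$ is $\sum_{\mathbf s}\pi(\mathbf s)W^b(\cdot|\cdot,\mathbf s)$ for some law $\pi$ on $\mathcal S_k^b$. The corresponding $i$-section of $V_t$ is
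$$\sum_{\mathbf s}\pi'(\mathbf s)W(\cdot|\cdot,s_t),\qquad\pi'(\mathbf s)\propto\pi(\mathbf s)\prod_{t'<t}W(y_{t'}|x_{i,t'},s_{t'}).$$
This lies in $\overline{\mathcal W}_k$, so $V_t\in\mathcal V(\mathbf D)$. On histories with $p_{t-1}=0$, put $V_t=V_1$. ∎

**Lemma 4.** *Let $\epsilon>0$ and let $b$ be sufficiently large. For each critical $\mathbf D$ there is a map $\psi_{\mathbf D}:\mathcal U^\ell\times\mathcal Y^b\to\mathbb F^\ell$ with the following property for every $V\in\mathcal V_b(\mathbf D)$. Let the codebooks $U_i\sim\lambda$ and the uniform symbols $J_i\in\mathbb F$ be mutually independent, and let $\mathbf Y\sim V(\cdot|U_1(J_1),\dots,U_\ell(J_\ell))$. Then*
$$\Pr\{\psi_{\mathbf D}(U_1,\dots,U_\ell,\mathbf Y)\ne(J_1,\dots,J_\ell)\}\le\epsilon.$$

*Proof.* Call a joint type *good* if it is within $\delta$ of a law of the form (5). By (4) and uniform continuity, we can choose $\delta>0$, independent of $b$, such that good types satisfy $I(X_T;Y|X_{T^c},Q)\ge|T|R+\rho$ for all nonempty $T$. The map $\psi_{\mathbf D}$ returns any tuple whose codewords have a good joint type with $(\mathbf q,\mathbf Y)$. If there is none, its value is arbitrary.

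Consider the transmitted words, and put $P^\ell(a|q)=\prod_iP_{X|Q}(x_i|q)$ for $a=(x_1,\dots,x_\ell)$. By Lemma 3, the law of $(a_t,y_t)$ given the past is $P^\ell(a|q_t)V_t(y|a)$. For each $(q,a,y)$, the quantity
$$\frac1b\sum_{t:q_t=q}\Big(\mathbf 1\{a_t=a,\,y_t=y\}-P^\ell(a|q)V_t(y|a)\Big)$$
is therefore a normalized sum of martingale differences, with second moment at most $1/b$. The average of the $V_t$ over $\{t:q_t=q\}$ lies in the convex set $\mathcal V(\mathbf D)$. By Chebyshev's inequality, the true tuple has a good type with probability $1-O(1/b)$, uniformly in $V$.

Now take a tuple that differs from the true one exactly on $T$. Its codewords indexed by $T$ are independent of the transmitted words and of $\mathbf Y$. The probability that it has a given joint type is at most
$$2^{-b[H(X_T|Q)-H(X_T|X_{T^c},Y,Q)]}\le2^{-bI(X_T;Y|X_{T^c},Q)},$$
where the information quantities are evaluated at that type. There are at most $2^{bR|T|}$ such tuples, and polynomially many types. So some wrong tuple has a good type with probability at most $\mathrm{poly}(b)\,2^{-b\rho}$. ∎

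Lemma 4 requires that $V$ not depend on the codebooks. The next lemma lets the decoder verify this. The *lift* of a channel $V:(\mathcal X^b)^\ell\to\mathcal Y^b$ is
$$\widetilde V(\mathbf y|u_1,\dots,u_\ell)=2^{-r\ell}\sum_{j_1,\dots,j_\ell\in\mathbb F}V(\mathbf y|u_1(j_1),\dots,u_\ell(j_\ell)).$$
Let $\widetilde{\mathcal W}_k$ be the set of lifts of members of $\mathcal W_k^{(b)}$. It is a compact set of channels $\mathcal U\to\mathcal Y^b$.

**Lemma 5.** *Given $b$ and $\epsilon>0$, there is $\eta\in(0,\epsilon]$ such that the following holds for every pattern $\mathbf D$ of length $\ell\le N$. Suppose that every $i$-section of a channel $Z:\mathcal U^\ell\to\mathcal Y^b$ is within $\eta$ of $\widetilde{\mathcal W}_k$, for all $i$ and all $k\in D_i$. Then $Z$ is within $\epsilon$ of $\widetilde V$ for some $V\in\mathcal V_b(\mathbf D)$.*

*Proof.* First suppose that the hypothesis holds with $\eta=0$. Define
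$$V(\cdot|\mathbf x_1,\dots,\mathbf x_\ell)=Z(\cdot|\langle\mathbf x_1\rangle,\dots,\langle\mathbf x_\ell\rangle).$$
Restricting a lift to pilots returns the original channel, so $V\in\mathcal V_b(\mathbf D)$. Every $Z'\in\widetilde{\mathcal W}_k$ satisfies
$$Z'(\cdot|u)=2^{-r}\sum_jZ'(\cdot|\langle u(j)\rangle).$$
Since each $D_i$ is nonempty, we may apply this identity to each argument of $Z$ in turn. This gives $Z=\widetilde V$.

Now suppose that no $\eta>0$ works. There are finitely many patterns of length at most $N$, so one of them has counterexamples $Z_\nu$ with $\eta_\nu\to0$. A subsequence converges to a channel that satisfies the hypothesis with $\eta=0$. This limit is the lift of a member of $\mathcal V_b(\mathbf D)$, which contradicts the choice of the $Z_\nu$. ∎

**Lemma 6.** *Let $U_1,\dots,U_\Gamma$ be independent, and let $S$ be jointly distributed with them, all on finite sets. Given $\zeta>0$, call $\kappa\in[\Gamma]$ exposed if $I(U_\kappa;S,U_{G\setminus\{\kappa\}})>\zeta$ for some $G\subseteq[\Gamma]$ with $\kappa\in G$ and $|G|\le N$. At most $NH(S)/\zeta$ indices are exposed.*

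*Proof.* Order $[\Gamma]$ uniformly at random, and let $U_{<\kappa}$ denote the variables that precede $U_\kappa$. For every order, independence and the chain rule give
$$\sum_\kappa I(U_\kappa;S,U_{<\kappa})=I(U_1,\dots,U_\Gamma;S)\le H(S).$$
An exposed $\kappa$ comes last in its set $G$ with probability at least $1/N$, and its term then exceeds $\zeta$. Taking expectations over the order proves the claim. ∎

### C. Achievability Under Deterministic Coding

We choose parameters in the following order. Fix $\epsilon\in(0,1/16)$. Take $b$ as in Lemma 4, with $r>4$, and then $\eta$ as in Lemma 5. Put
$$\theta=\big(\min_u\lambda(u)\big)^N,\qquad\zeta=(\theta\eta)^2/8.$$
Next choose the number of keys $\Gamma$. Finally, let the number of blocks $h$ be a large multiple of a common denominator of the product law $\lambda^\Gamma$.

*Keys.* Fix codebooks $u_\kappa^\tau\in\mathcal U$, for $\kappa\in[\Gamma]$ and $\tau\in[h]$, such that the sequence $(u_1^\tau,\dots,u_\Gamma^\tau)_{\tau\in[h]}$ has type exactly $\lambda^\Gamma$.

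*Outer code.* Let $d=\lfloor(1-8\epsilon-2/r)h\rfloor$. We use a linear code over $\mathbb F$ of length $h$, dimension $d$, and minimum distance greater than $8\epsilon h$, whose generator matrix has pairwise linearly independent columns.

Such a code exists for large $h$. For a uniformly random $d\times h$ matrix, some nonzero vector is mapped to a word of weight at most $8\epsilon h$ with probability at most $2^{rd}\,2^{h+8\epsilon rh}\,2^{-rh}\le2^{-h}$. Some two columns are dependent with probability at most $h^2(1+2^r)2^{-rd}$. Both bounds tend to zero.

By the condition on the columns, the symbols of a uniformly chosen outer codeword are uniform and pairwise independent.

*Encoder.* A message is a pair $(\kappa,\mathbf c)$ consisting of a key and an outer codeword. In block $\tau$, the encoder sends $u_\kappa^\tau(c_\tau)\in\mathcal X^b$.

**Decoder.** Let $\mathbf y_1,\dots,\mathbf y_h$ be the output blocks. For each nonempty $G\subseteq[\Gamma]$ with $|G|\le N$, let $Z_G:\mathcal U^G\to\mathcal Y^b$ be the conditional type of $\mathbf y_\tau$ given $u_G^\tau$. It is defined at every input because $\lambda>0$.

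1. For each key $\kappa$, let $D(\kappa)$ be the set of $k$ such that, for all these sets $G$ containing $\kappa$, every $\kappa$-section of $Z_G$ is within $\eta$ of $\widetilde{\mathcal W}_k$. Put $\Lambda=\{\kappa:D(\kappa)\ne\emptyset\}$. If $\Lambda$ is empty, give an arbitrary output.
2. If $\bigcup_\kappa D(\kappa)\subseteq B$ for some $B\in\mathcal B$, declare such a $B$.
3. Otherwise, let $\mathbf D=(D(\kappa))_{\kappa\in\Lambda}$. Apply $\psi_{\mathbf D}$ to $(u_\Lambda^\tau,\mathbf y_\tau)$ in every block. This gives a word in $\mathbb F^h$ for each $\kappa\in\Lambda$; let $\hat{\mathbf c}_\kappa$ be a nearest outer codeword. Output a list that is correct for all pairs $((\kappa,\hat{\mathbf c}_\kappa),k)$ with $\kappa\in\Lambda$ and $k\in D(\kappa)$.

*Step 3 is well defined.* Since $N\ge K$, there is $G\subseteq\Lambda$ of size $\min\{|\Lambda|,N\}$ with $\bigcup_{\kappa\in G}D(\kappa)=\bigcup_{\kappa\in\Lambda}D(\kappa)$. By Step 1, Lemma 5 applies to $Z_G$ and the pattern $(D(\kappa))_{\kappa\in G}$. Lemma 3 and the failure of Step 2 then show that this pattern is critical.

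The pattern is therefore listable, so $|G|\le L<N$ and $G=\Lambda$. Hence both $\psi_{\mathbf D}$ and the required list exist. Moreover,
$$Z_\Lambda\text{ is within }\epsilon\text{ of }\widetilde V\text{ for some }V\in\mathcal V_b(\mathbf D).\tag{6}$$

*Concentration.* Fix the compound-state $\sigma_k$ and the state blocks $\mathbf s_1,\dots,\mathbf s_h\in\mathcal S_k^b$. For $\tau$ uniform on $[h]$, put $U_\kappa=u_\kappa^\tau$ and $S=\mathbf s_\tau$. The $U_\kappa$ are independent, each with law $\lambda$. By Lemma 6, the transmitted key is exposed with probability at most $Nb\log|\mathcal S_k|/(\zeta\Gamma)$.

From now on, fix a transmitted key $\kappa$ that is not exposed. For $G\ni\kappa$ with $|G|\le N$, write $G'=G\setminus\{\kappa\}$ and define
$$\Phi_G(\mathbf y|\mathbf x,u_{G'})=\mathbb E\big[W^b(\mathbf y|\mathbf x,S)\,\big|\,U_{G'}=u_{G'}\big],$$
$$\Pi_G^*(u_G,j,\mathbf y)=\lambda^{|G|}(u_G)\,2^{-r}\,\Phi_G(\mathbf y|u_\kappa(j),u_{G'}).$$
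For each $u_{G'}$, the channel $\Phi_G(\cdot|\cdot,u_{G'})$ lies in $\mathcal W_k^{(b)}$.

Let $\Pi_G$ be the joint type of $(u_G^\tau,c_\tau,\mathbf y_\tau)_{\tau\in[h]}$. It is random through $\mathbf c$ and the channel noise. Its mean is obtained from the law of $(U_G,S)$ by drawing $j$ uniformly, drawing $\mathbf y$ from $W^b(\cdot|U_\kappa(j),S)$, and discarding $S$. The same operation turns the product law $\lambda\times P_{U_{G'}S}$ into $\Pi_G^*$. Since $\kappa$ is not exposed, Pinsker's inequality gives
$$\|\mathbb E\Pi_G-\Pi_G^*\|\le\sqrt{2\zeta}=\theta\eta/2.$$

The pairs $(c_\tau,\mathbf y_\tau)$ are pairwise independent across $\tau$, so each entry of $\Pi_G$ has variance at most $1/h$. Thus, with probability $1-O(1/h)$,
$$\|\Pi_G-\Pi_G^*\|\le\theta\eta\quad\text{for all }G\ni\kappa\text{ with }|G|\le N.\tag{7}$$
The implied constant may depend on the parameters chosen before $h$, but not on $k$, $\kappa$, or the state sequence. We now show that (7) implies a correct output.

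*The true key passes.* Both distributions in (7) have $u_G$-marginal $\lambda^{|G|}$, whose entries are at least $\theta$. Summing over $j$ and conditioning on $u_G$ gives
$$\Big\|Z_G(\cdot|u_G)-2^{-r}\sum_j\Phi_G(\cdot|u_\kappa(j),u_{G'})\Big\|\le\eta\quad\text{for every }u_G.\tag{8}$$
Hence $k\in D(\kappa)$ and $\kappa\in\Lambda$. In particular, any declaration in Step 2 is correct.

*The true message is listed.* Suppose that Step 3 is reached. Then $|\Lambda|\le L$, so (7) and (8) apply to $G=\Lambda$. Take $V$ from (6), and put $u_\kappa=\langle\mathbf x\rangle$ in (8). Writing the argument for $\kappa$ first, we obtain
$$\|\Phi_\Lambda(\cdot|\mathbf x,u_{\Lambda'})-\widetilde V(\cdot|\langle\mathbf x\rangle,u_{\Lambda'})\|\le\eta+\epsilon\le2\epsilon\quad\text{for all }\mathbf x,u_{\Lambda'}.$$
Together with (7), this shows that $\Pi_\Lambda$ is within $3\epsilon$ of the distribution
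$$\lambda^{|\Lambda|}(u_\Lambda)\,2^{-r}\,\widetilde V(\mathbf y|\langle u_\kappa(j)\rangle,u_{\Lambda'}).\tag{9}$$

Now (9) is exactly the law of $(U_\Lambda,J_\kappa,\mathbf Y)$ in the experiment of Lemma 4 with channel $V$. That lemma holds for every $V\in\mathcal V_b(\mathbf D)$, so it applies even though $V$ was chosen after seeing the output. Under (9), the $\kappa$-component of $\psi_{\mathbf D}(u_\Lambda,\mathbf y)$ differs from $j$ with probability at most $\epsilon$. Under $\Pi_\Lambda$, this probability is therefore at most $4\epsilon$.

In other words, the word obtained for $\kappa$ in Step 3 differs from $\mathbf c$ in at most $4\epsilon h$ positions. The minimum distance gives $\hat{\mathbf c}_\kappa=\mathbf c$. Since $k\in D(\kappa)$, the list is correct.

*Error and rate.* The error probability is at most
$$\frac{Nb\max_k\log|\mathcal S_k|}{\zeta\Gamma}+O(1/h).\tag{10}$$
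The rate is at least $rd/(bh)$, which tends to $(1-8\epsilon-2/r)\,r/b$ for every $\Gamma$.

For a general block length $n$, take the largest admissible $h$ with $bh\le n$ and ignore the remaining channel uses. Letting $\Gamma$ grow sufficiently slowly with $n$ makes (10) vanish without changing the limiting rate. This rate approaches $R$ when $\epsilon$ is small and $b$ is large. Hence $C^{\mathsf d}\ge C^*$. With Lemma 2 and Section V-A, this proves Theorem 1(ii) and Corollary 1. ∎

### D. Achievability Under Random Coding

Assume only that every critical pattern of length one is listable. Let $R>0$ be smaller than the right side of (2). Then (4) holds for these patterns with a constant $Q$, and so does Lemma 4. Lemmas 3, 5 and 6 use no assumption on the task.

Use the code of Section V-C with $\kappa$ as uniform shared randomness and $\mathbf c$ as the message. The decoder knows $\kappa$ and tests only this key, using only $G=\{\kappa\}$. If Step 3 is reached, the pattern $(D(\kappa))$ is critical by Lemmas 5 and 3, and is therefore listable. The error analysis is unchanged. This completes the proof of Theorem 1(i). ∎

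### E. Proof of Theorem 2

*(b) implies (a).* Suppose $C^{\mathsf d}>0$, and let $\mathbf D$ be critical. By Theorem 1 it is listable, so by (b) none of its entries is declarable. For $V\in\mathcal V(\mathbf D)$ and independent inputs, the chain rule gives
$$I(X_T;Y|X_{T^c})\ge\sum_{i\in T}I(X_i;Y).$$
The channel from $X_i$ to $Y$ is an average of $i$-sections, so it lies in $\overline{\mathcal W}_{D_i}$. If $P$ attains (2), it follows that $F_{\mathbf D,T}(P)\ge C^{\mathsf r}$. Thus $C^{\mathsf d}=C^*\ge C^{\mathsf r}$. The reverse inequality always holds.

*Failure of (b).* Let $\mathbf D=(D_1,\dots,D_\ell)$ be listable, with $D_1$ declarable and $\bigcup_iD_i$ not declarable. Take $|\mathcal X|=\max\{N,2\ell\}$ and $p\in(0,1)$, and define a CAVC as follows.

- For $k\in\bigcup_iD_i$, the output has $\ell$ slots. The AVC-state selects a slot $i$ with $k\in D_i$, and fills the other slots with symbols of $\mathcal X$. The input is written in slot $i$. Slot 1 is then erased with probability $1-p$.
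- For any other $k$, the output is $(x,k)$, in a separate part of the output alphabet.

We first show that this CAVC is not task-symmetrizable. Let $\mathbf D'$ be critical, of length $\ell'\le N$. Take $V\in\mathcal V(\mathbf D')$ and distinct inputs $x_1,\dots,x_{\ell'}$.

Suppose some $D'_{i'}$ contains a state $k\notin\bigcup_iD_i$. The output is then $(x_{i'},k)$, which no other input or compound-state can produce. So $\mathbf D'=(\{k\})$. As $\{k\}$ is not declarable, this pattern is listable by the assumption in Section II.

Otherwise, $V(\cdot|x_1,\dots,x_{\ell'})$ gives positive probability to some unerased output $(z_1,\dots,z_\ell)$. For every $i'$ and every $k\in D'_{i'}$, there must be a slot $i$ with $z_i=x_{i'}$ and $k\in D_i$. Put $g'(i)=i'$ when $z_i=x_{i'}$, and define $g'$ arbitrarily elsewhere. Then
$$D'_{i'}\subseteq\bigcup_{i:g'(i)=i'}D_i.$$
If $g$ shows that $\mathbf D$ is listable, then $g'\circ g$ shows that $\mathbf D'$ is listable. Theorem 1 now gives $C^{\mathsf d}>0$.

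The MAC that writes its $i$-th input in slot $i$, and then erases slot 1 with probability $1-p$, belongs to $\mathcal V(\mathbf D)$. So $\mathbf D$ is critical, and $T=\{1\}$ in (1) gives $C^{\mathsf d}\le p\log|\mathcal X|$.

Finally, every set that is not declarable contains some $k\notin D_1$. Under such a $\sigma_k$, the output confines the input to at most $\ell$ values. The uniform distribution in (2) therefore gives $C^{\mathsf r}\ge\log(|\mathcal X|/\ell)\ge1$. Taking $p$ small completes the proof. ∎

## Appendix

We verify Example 1. For a channel in $\overline{\mathcal W}_k$, let $\beta$ be the weight of the state $*$. This is the probability of an output in $\{\mathsf a_0,\mathsf a_1\}$, for either input. Give these two outputs the numerical value zero. Changing the input from 0 to 1 then changes the mean output by $1-\beta$ under $\sigma_1$, and by $-(1-\beta)$ under $\sigma_2$.

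*Length one.* It follows that $\overline{\mathcal W}_1\cap\overline{\mathcal W}_2$ contains only the noiseless channel $x\mapsto\mathsf a_x$. By (2), list decoding or identification has $C^{\mathsf r}=1$.

*Longer patterns.* Let $V\in\mathcal V(\mathbf D)$ with $\ell\ge2$. The probability of $\{\mathsf a_0,\mathsf a_1\}$ does not change when one input changes, so it is constant. It vanishes when two inputs differ, because $\mathsf a_x$ can occur only if every input equals $x$. Hence every section has $\beta=0$, and every $D_i$ is a singleton.

Each input now shifts the mean output by $+1$ or $-1$, whatever the other inputs are. The largest and smallest means thus differ by $\ell$. Since outputs lie in $[-1,1]$, we get $\ell=2$.

For $\mathbf D=(\{1\},\{2\})$, the mean must be $x_1-x_2$, and the output must lie in $\{x_1-1,x_1\}\cap\{-x_2,1-x_2\}$. These conditions force $Y=X_1-X_2$, and this MAC does belong to $\mathcal V(\mathbf D)$. The critical patterns are therefore $(\{1,2\})$, $(\{1\},\{2\})$ and $(\{2\},\{1\})$, so $\ell^*=2$.

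*Capacity.* Formula (1) becomes
$$C^*=\max_{P_QP_{X|Q}}\min\Big\{H(X|Q),\ \tfrac12H(X_1-X_2|Q)\Big\}.$$
For i.i.d. binary inputs, $z=\Pr\{X_1\ne X_2\}\le1/2$. With $h_2$ the binary entropy function, $H(X_1-X_2)=h_2(z)+z\le3/2$. Uniform inputs attain this bound and have $H(X)=1$. Hence $C^*=3/4$.

*List decoding alone.* For $L\ge2$, every pattern with $\mathcal V(\mathbf D)\ne\emptyset$ is listable. By Theorems 1 and 2, the capacity is $\max_P\min_{W\in\overline{\mathcal W}_1\cup\overline{\mathcal W}_2}I(P,W)$. A state uniform on $\{0,1\}$ gives an erasure channel of capacity $1/2$. Conversely, every output symbol other than the integer $0$ determines the input. A uniform input therefore has $H(X|Y)\le(1-\beta)/2\le1/2$ for every state distribution. The capacity is $1/2$.
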